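# The limits of strict approximation in Robinson's implicit function theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dontchev and Rockafellar showed that the solution mapping of a strongly regular generalized equation is approximated to first order through the solution mapping σ of a model equation, and that the approximation is strict when σ is affine. We determine how far the last hypothesis can be relaxed, starting from an exact formula for the worst error in Lipschitz modulus. For canonical parameters and semidifferentiable σ, strictness can survive all perturbations without differentiability of σ, for some equation, exactly when the parameter space is superreflexive. For an affine model variational inequality over any closed convex set in a Banach space of dimension at least two, it survives only if σ is strictly differentiable. If the space is reflexive, and the normal vector at the solution is nonzero or the set contains a line, then affine functions are optimal in the worst case among all approximations. In finite dimensions their best error is then the Chebyshev radius of Clarke's Jacobian of σ, whereas the error of σ itself is the diameter. The lower bound persists for generic members of a family of quadratic perturbations, and of a family of smooth perturbations with vanishing Taylor series.

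**Keywords** Implicit function theorems · Strict first-order approximations · Lipschitz modulus · Variational inequalities · Minimax lower bounds · Superreflexivity

**Mathematics Subject Classification** 49J53 · 47J07 · 90C31 · 46B20

## 1 Introduction

Robinson's theorem [15] reduces the local study of a generalized equation

$$f(p,x)+F(x)\ni 0 \tag{1}$$

to the study of a simpler model. Here $P,X,Y$ are nonzero real Banach spaces, $f:P\times X\to Y$ is a function, and $F:X\rightrightarrows Y$ is set-valued. The model provides an approximation to the solutions as well as their existence. This paper asks how good that approximation can be when its *rate of change* is taken into account.

**Moduli and approximations.** For a function $g$ write $\Delta_ug(y)=g(y+u)-g(y)$, and let

$$\operatorname{clm}(g;y)=\limsup_{u\to0}\frac{\|\Delta_ug(y)\|}{\|u\|},\qquad \operatorname{lip}(g;y)=\limsup_{z\to y,\ u\to0}\frac{\|\Delta_ug(z)\|}{\|u\|},$$

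always with $u\ne0$. If $\operatorname{clm}(g;\cdot)\le c$ throughout an open ball, then $g$ is $c$-Lipschitz on that ball, as one sees by restricting to segments.

A function $\eta$ with $\eta(0)=g(0)$ is a *first-order approximation* of $g$ at $0$ if $\operatorname{clm}(g-\eta;0)=0$, and a *strict* one if $\operatorname{lip}(g-\eta;0)=0$. We call $\operatorname{lip}(g-\eta;0)$ the *error* of $\eta$. For Lipschitz functions in finite dimensions it is the essential upper limit at $0$ of the norm of the difference of the Jacobians. If $g$ has a (strict) first-order approximation $g(0)+H$ with $H$ continuous and positively homogeneous, then $g$ is *(strictly) semidifferentiable* at $0$ with semiderivative $H$.

**The model and its perturbations.** Fix $h:X\to Y$ and $\bar x$ with $h(\bar x)+F(\bar x)\ni0$. We assume throughout that $(h+F)^{-1}$ has a *Lipschitz localization* $\sigma$ at $0$ for $\bar x$. This means that its graph agrees near $(0,\bar x)$ with that of a function $\sigma$ which is Lipschitz continuous around $0$. We let $\kappa\ge1$ be a Lipschitz constant for $\sigma$ there. The functions in (1) will have the form

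$$f(p,x)=h(x)-r(p)-e(p,x), \tag{2}$$

where $r$ is Lipschitz continuous around $0$ with $r(0)=0$. The perturbation $e$ is *admissible* if $e(0,\bar x)=0$ and $\operatorname{lip}(e;(0,\bar x))=0$. The parameterization is *canonical* if $P=Y$ and $r=I$.

Building on [16] and [5], Dontchev and Rockafellar proved the following result. It is contained in [6, Theorems 2.1 and 3.1], up to notation; see also [7, Sect. 2B].

**Theorem 1.1** (Dontchev and Rockafellar). *For every admissible $e$, the solution mapping of (1) has a Lipschitz localization $s$ at $0$ for $\bar x$, and $s(p)$ is the only solution near $\bar x$ of*

$$x=\sigma\big(r(p)+e(p,x)\big). \tag{3}$$

*The function $\sigma\circ r$ is a first-order approximation of $s$ at $0$. If $\sigma$ is affine, this approximation is strict.*

Some hypothesis is needed in the last sentence. Let $F$ be the normal cone mapping of $\mathbb R_+\times\mathbb R$, and let $f(p,x)=(x_1+x_2^2-p_1,\ x_2-p_2)$ and $h(x)=x$. Then

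$$\sigma(p)=(p_1^+,p_2),\qquad s(p)=\big((p_1-p_2^2)^+,p_2\big).$$

The two kinks do not coincide, and the error of $\sigma$ is $1$. Such displacement of kinks is familiar from the theory of piecewise smooth functions [17]. Notice, however, that the linear function $(p_1/2,p_2)$ has error only $1/2$.

The example leaves two questions. What can replace the affine hypothesis? And when $\sigma$ fails, can another function do better? For a general convex set there need not be any kink to displace, and $\sigma$ may well be differentiable at $0$.

In Sect. 2 we compute the worst error of $\sigma\circ r$ exactly, which answers the first question for arbitrary $F$. The rest of the paper concerns the canonical parameterization. In Sect. 3 we show that a semidifferentiable but nondifferentiable $\sigma$ can be a strict approximation for all perturbations, for some equation, precisely when $Y$ is superreflexive. In Sect. 4 we prove a lower bound that applies to every competing approximation.

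The main result is Theorem 5.1, on variational inequalities with affine $h$ over arbitrary closed convex sets. In dimension at least two, nothing weaker than strict differentiability of $\sigma$ suffices, whichever approximation is used. Moreover, if $X$ is reflexive and either $h(\bar x)\neq0$ or the set contains a line, no approximation has a smaller worst error than affine functions can achieve. This covers the Karush–Kuhn–Tucker systems of nonlinear programming.

Strict differentiability of $\sigma$ has itself been studied closely in finite dimensions, through strict proto-differentiability, by Poliquin and Rockafellar [14], Hang and Sarabi [11] and Gfrerer [10]. Those works characterize when $\sigma$ is smooth. Our subject is the comparison of a nonsmooth $\sigma$ with the perturbed solution mappings, for which we know of no earlier necessary condition or lower bound of this generality.

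Three tools are borrowed. Linearization by an invariant mean is due to Lindenstrauss [13]; see [1, Chap. 7]. The passage from smooth functions to bump functions is standard in renorming theory [4, 8]. Constancy of solutions along normal rays is a basic device in the study of metric projections [9, 12].

## 2 Loss of strictness: an exact formula

We first need to measure how far a Lipschitz function is from being strictly differentiable.

**Oscillation and distance from linearity.** For $y$ near $0$ let

$$\omega(\sigma;y)=\limsup_{z,z'\to y,\ u\to0}\frac{\|\Delta_u\sigma(z)-\Delta_u\sigma(z')\|}{\|u\|},\qquad \nu(\sigma;y)=\inf_{L\in\mathcal L(Y,X^{**})}\operatorname{lip}(\sigma-L;y).$$

When $X$ is reflexive, $\nu(\sigma;0)$ is the infimum of the errors of affine approximations to $\sigma$. In finite dimensions $\operatorname{lip}(\sigma-L;y)$ is the maximum of $\|M-L\|$ over $M$ in Clarke's generalized Jacobian $\partial\sigma(y)$ [3]. There $\nu(\sigma;y)$ is the Chebyshev radius of $\partial\sigma(y)$, and $\omega(\sigma;y)$ is its diameter.

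**The defect.** Put $\eta_a(p)=\sigma(r(p)+a)$ for small $a\in Y$, so that $\eta_0=\sigma\circ r$. With $\mu(p)=\|p\|$, define

$$\theta_\delta=\sup\left\{\frac{\|\Delta_u\eta_a(p)-\Delta_u\eta_0(p)\|}{\|u\|}\ :\ \|p\|\le\delta,\ \ \|a\|\le\delta\mu(p),\ \ 0<\|u\|\le\delta\mu(p)\right\}. \tag{4}$$

The *defect* is $\theta(\sigma,r)=\lim_{\delta\downarrow0}\theta_\delta$. In the canonical case we write $\theta(\sigma)$. In that case we also define $\theta^*(\sigma)$ by the same limit with $\mu(p)=\|\sigma(p)-\bar x\|$. An empty supremum is $0$.

**Theorem 2.1** (the worst error).

*(a) The maximum of $\operatorname{lip}(s-\sigma\circ r;0)$ over all admissible $e$ is attained and equals $\theta(\sigma,r)$.*

*(b) In the canonical case, the maximum over admissible $e$ independent of $p$ is attained and equals $\theta^*(\sigma)$.*

Thus $\theta(\sigma,r)=0$ is the exact replacement for the affine hypothesis in Theorem 1.1. Part (b) does the same for the inverse function version [6, Theorem 3.4]. If $F\equiv0$ and $h$ is Lipschitz continuous around $\bar x$, the two choices of $\mu$ are comparable, and $\theta^*(\sigma)=\theta(\sigma)$.

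*Proof* We treat both parts together, with the corresponding $\mu$. For admissible $e$ let $\varphi(p)=e(p,s(p))$. Then

$$s(p)=\eta_{\varphi(p)}(p),\qquad \varphi(0)=0,\qquad \operatorname{lip}(\varphi;0)=0. \tag{5}$$

Fix a small $\delta>0$. On some open ball $U$ about $0$ of radius less than $\delta$, the function $\varphi$ is $\delta$-Lipschitz and $\|\varphi(p)\|\le\delta\mu(p)$. In case (b) the last bound holds because, for any $\varepsilon>0$ and all $p$ near $0$,

$$\|\varphi(p)\|\le\varepsilon\|s(p)-\bar x\|\le\varepsilon\big(\mu(p)+\kappa\|\varphi(p)\|\big).$$

For $p\in U$ and small $u$,

$$\Delta_u(s-\eta_0)(p)=\big[\eta_{\varphi(p+u)}(p+u)-\eta_{\varphi(p)}(p+u)\big]+\big[\Delta_u\eta_{\varphi(p)}(p)-\Delta_u\eta_0(p)\big].$$

The first bracket has norm at most $\kappa\delta\|u\|$. The second vanishes if $\mu(p)=0$, and otherwise has norm at most $\theta_\delta\|u\|$ once $\|u\|\le\delta\mu(p)$. Hence $s-\eta_0$ is $(\kappa\delta+\theta_\delta)$-Lipschitz on $U$. Letting $\delta\downarrow0$ gives the upper bound.

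For attainment we may assume that the defect is positive. Choose $\delta_k\downarrow0$ and triples $(p_k,a_k,u_k)$ allowed in (4) for $\delta_k$, with quotients tending to the defect. The numbers $\mu_k=\mu(p_k)$ are positive and tend to $0$, so we may arrange that $\mu_{k+1}<\mu_k/4$. Let $\beta:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[3/4,5/4]$, and zero outside $(1/2,2)$. Set

$$E(t)=\sum_k\beta(t/\mu_k)\,a_k.$$

The terms have disjoint supports, and the $k$th is $4\delta_k$-Lipschitz. Therefore $E(0)=0$ and $\operatorname{lip}(E;0)=0$.

In case (a) take $e(p,x)=E(\|p\|)$. For large $k$ we have $s=\eta_{a_k}$ at both $p_k$ and $p_k+u_k$.

In case (b) take $e(p,x)=E(\|x-\bar x\|)$. If $p$ is $p_k$ or $p_k+u_k$, then $x=\sigma(p+a_k)$ lies within $2\kappa\delta_k\mu_k$ of $\sigma(p_k)$. For large $k$ this gives $e(p,x)=a_k$, so $x$ solves (3). Again $s=\eta_{a_k}$ at both points.

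In either case $\|\Delta_{u_k}(s-\eta_0)(p_k)\|/\|u_k\|$ tends to the defect. $\square$

The next lemma turns a comparison of increments into a linear approximation.

**Lemma 2.2** *Let $\eta:Y\to X$ be Lipschitz continuous around $w_0$. Suppose that*

$$\|\Delta_u\sigma(y)-\Delta_u\eta(w)\|\le\rho\|u\|$$

*for all $(y,w,u)$ near $(y_0,w_0,0)$. Then $\nu(\sigma;y_0)\le\rho$. Consequently*

$$\tfrac12\,\omega(\sigma;y)\le\nu(\sigma;y)\le\omega(\sigma;y), \tag{6}$$

*and these numbers vanish exactly when $\sigma$ is strictly differentiable at $y$.*

*Proof* Along a free ultrafilter on $\mathbb N$, let $\zeta(z)$ be the weak$^*$ limit in $X^{**}$ of $k[\eta(w_0+z/k)-\eta(w_0)]$. This defines a Lipschitz function $\zeta$ on all of $Y$.

Fix $y$ near $y_0$, a small $u$, and any $z\in Y$. Cut $[y,y+u]$ into $k$ equal pieces, and compare the increment of $\sigma$ on each with $\Delta_{u/k}\eta(w_0+z/k)$. Summing and passing to the limit gives

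$$\|\Delta_u\sigma(y)-\Delta_u\zeta(z)\|\le\rho\|u\|.$$

The abelian group $Y$ carries a translation invariant mean on its bounded real functions. For $u\in Y$ and $x^*\in X^*$, define $\langle Lu,x^*\rangle$ to be the mean of $z\mapsto\langle\Delta_u\zeta(z),x^*\rangle$. Invariance makes $L$ additive. Since $\|Lu\|$ is bounded by a multiple of $\|u\|$, we have $L\in\mathcal L(Y,X^{**})$. Averaging the last display gives $\operatorname{lip}(\sigma-L;y_0)\le\rho$.

Taking $\eta=\sigma$ proves the second inequality in (6), and the first is the triangle inequality. Finally, if $\operatorname{lip}(\sigma-L_k;y)\to0$, the $L_k$ form a Cauchy sequence. Their limit $L$ satisfies $\operatorname{lip}(\sigma-L;y)=0$, and it takes values in $X$ because $Lu$ is a limit of difference quotients. The converse is immediate. $\square$

**Corollary 2.3** (arbitrary parameterizations). *One has $\theta(\sigma,r)\le\operatorname{lip}(r;0)\,\omega(\sigma;0)$. The approximation in Theorem 1.1 is strict for all choices of $P$, $r$ and admissible $e$ if and only if $\sigma$ is strictly differentiable at $0$.*

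*Proof* The numerator in (4) compares two increments of $\sigma$ along the vector $\Delta_ur(p)$, which gives the inequality. For necessity take $P=Y\times\mathbb R$ with the sum norm, and $r(y,t)=y$. Any $z,z',u$ of norm at most $\delta^2/8$ can be used in (4), through $p=(z,\delta/2)$, $a=z'-z$ and the increment $(u,0)$. Hence $\theta(\sigma,r)\ge\omega(\sigma;0)$. $\square$

This necessity proof relies on an idle parameter. The question is more delicate when there is none, so **from now on the parameterization is canonical**. Directly from the definitions,

$$\limsup_{y\to0,\ y\ne0}\omega(\sigma;y)\le\theta(\sigma)\le\omega(\sigma;0),\qquad \limsup_{y\to0,\ \sigma(y)\ne\bar x}\omega(\sigma;y)\le\theta^*(\sigma). \tag{7}$$

## 3 Semidifferentiability and superreflexivity

With canonical parameters the defect can vanish although $\sigma$ is not differentiable. For semidifferentiable $\sigma$, whether this can happen is decided by the geometry of $Y$.

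**Theorem 3.1** (strictness without differentiability).

*(a) Let $\sigma$ be semidifferentiable at $0$ with semiderivative $H$. Then $\theta(\sigma)=0$ if and only if $\sigma$ is strictly semidifferentiable at $0$ and $H$ has a Fréchet derivative off the origin that is uniformly continuous on the unit sphere.*

*(b) If $Y$ is not superreflexive and $\sigma$ is semidifferentiable at $0$, then $\theta(\sigma)=0$ if and only if $\sigma$ is strictly differentiable at $0$.*

*(c) If $Y$ is superreflexive, there is a model with $X=Y$ and $F\equiv0$ for which $\sigma$ is semidifferentiable but not differentiable at $0$, and $\theta(\sigma)=0$.*

We use the following classical result; see [8] and [4, Chaps. IV and V].

**Smooth bump theorem.** *For a nonzero Banach space $Y$ the following are equivalent:*

1. *$Y$ is superreflexive.*
2. *$Y$ has an equivalent norm whose Fréchet derivative is uniformly continuous on the unit sphere.*
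3. *$Y$ carries a nonzero real function with bounded support and uniformly continuous Fréchet derivative.*

*Proof of Theorem 3.1* (a) Suppose $\theta(\sigma)=0$. The function $H(y)=\lim_{t\downarrow0}(\sigma(ty)-\bar x)/t$ is $\kappa$-Lipschitz. Rescaling (4) gives

$$\|\Delta_uH(y+a)-\Delta_uH(y)\|\le\theta_\delta\|u\|\quad\text{when }\|a\|,\|u\|\le\delta\|y\|. \tag{8}$$

Hence $\omega(H;y)=0$ for $y\ne0$. By Lemma 2.2, applied to $H$, the derivative $DH(y)$ exists, and (8) gives $\|DH(y+a)-DH(y)\|\le\theta_\delta$. So $DH$ is bounded, and uniformly continuous outside every ball about $0$.

Let $R=\sigma-\bar x-H$. For $\|y\|\le\delta$ and $0<\|u\|\le\delta\|y\|$, choose an integer $k$ with $\delta\|y\|/2\le k\|u\|\le\delta\|y\|$. Summing $k$ increments and using (4) and (8) gives

$$\|\Delta_{ku}R(y)-k\Delta_uR(y)\|\le2\theta_\delta k\|u\|.$$

Therefore

$$\frac{\|\Delta_uR(y)\|}{\|u\|}\le2\theta_\delta+\frac{2\big(\|R(y+ku)\|+\|R(y)\|\big)}{\delta\|y\|}.$$

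Because $\operatorname{clm}(R;0)=0$, the last term tends to $0$ as $y\to0$, uniformly in $u$. Thus $\operatorname{lip}(R;0)\le2\theta_\delta$ for every small $\delta$, and $\sigma$ is strictly semidifferentiable.

Conversely, $DH$ is homogeneous of degree zero. Its uniform continuity on the sphere and the mean value theorem give $\theta(H)=0$. Adding a function with Lipschitz modulus zero does not change the defect.

(b) Sufficiency follows from (7). Suppose that $\theta(\sigma)=0$ and $H$ is not linear. Then $H$ is not additive, so there are $a,a'\in Y$ and $x^*\in X^*$ such that

$$q(y)=\langle x^*,\ \Delta_aH(y+a')-\Delta_aH(y)\rangle$$

satisfies $q(0)\ne0$. The function $q$ is Lipschitz, and (8) shows that $q(y)\to0$ as $\|y\|\to\infty$. Its derivative is bounded and uniformly continuous outside every neighborhood of the finite set $Q=\{0,-a,-a',-a-a'\}$.

The range of $q$ contains a nontrivial interval. Pick a value $t_0$ of $q$ outside $\{0\}\cup q(Q)$, and a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi(t_0)=1$ whose compact support misses $\{0\}\cup q(Q)$. Then $\psi\circ q$ is nonzero, has bounded support, and vanishes near $Q$. Its derivative is therefore uniformly continuous, which makes $Y$ superreflexive.

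Consequently $H$ is linear if $Y$ is not superreflexive, and (a) gives strict differentiability.

(c) Let $|\cdot|$ be a norm as in statement 2 above. Choose $d\ne0$ so small that $y\mapsto|y|d$ is a contraction. Then $\sigma(y)=y+|y|d$ is a positively homogeneous, nonlinear, bi-Lipschitz homeomorphism of $Y$. Take $h=\sigma^{-1}$ and $\bar x=0$, and apply (a). $\square$

Semidifferentiability cannot be omitted from (b). In any $Y$, take

$$\sigma(y)=\lambda(\|y\|)\,y,\qquad \lambda(t)=2+\sin\log\log(1/t),$$

near $0$, with $\sigma(0)=0$, $h=0$ and $F=\sigma^{-1}$. Since $t\lambda'(t)\to0$, both increments in (4) equal $\lambda(\|p\|)u+o(1)\|u\|$ as $p\to0$. So $\theta(\sigma)=0$, although $\sigma$ is not differentiable at $0$.

## 4 Lower bounds for arbitrary approximations

The perturbations in Theorem 2.1 were tailored to defeat $\sigma$. We now show that one simple family of perturbations gives a lower bound for every approximation.

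**Test families.** Let $\ell$ be a continuous linear functional on $Y\times X$. Let $\gamma:\mathbb R\to\mathbb R$ be continuously differentiable, with $\gamma(0)=\gamma'(0)=0$ and $\gamma(t)\ne0$ for $t\ne0$. For $b\in Y$ put

$$c(p,x)=\gamma\big(\ell(p,x-\bar x)\big),\qquad e_b(p,x)=c(p,x)\,b. \tag{9}$$

These perturbations are admissible, and we denote the corresponding solution mappings by $s_b$. The choice $\gamma(t)=t^2$ gives quadratic perturbations. The choice $\gamma(t)=\exp(-1/t^2)$ gives $C^\infty$ perturbations all of whose derivatives vanish at $(0,\bar x)$.

A statement holds for *generic* $b$ if the exceptional set is meagre in $Y$ and, when $X$ and $Y$ are finite-dimensional, also has Lebesgue measure zero.

**Theorem 4.1** (a generic lower bound). *Let $D=\{y: c(y,\sigma(y))\ne0\}$, and suppose $0\in\operatorname{cl}D$. Then for every function $\eta:Y\to X$,*

$$\operatorname{lip}(s_b-\eta;0)\ \ge\ \bar\rho:=\limsup_{y\to0,\ y\in D}\nu(\sigma;y)\qquad\text{for generic }b.$$

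Nothing is assumed about $\eta$ except that it does not depend on $b$. With the second choice of $\gamma$, the theorem therefore applies to any approximation built from $h$, $F$ and the full Taylor series of the perturbation.

*Proof* Fix $m\in\mathbb N$. For $\|b\|\le m$, the Lipschitz constants of the $e_b$ on a ball about $(0,\bar x)$ tend to zero with its radius, uniformly in $b$. The contraction principle applied to (3) gives $\tau_m>0$ such that $s_b(p)$ is defined for $\|b\|\le m$ and $\|p\|\le\tau_m$, is continuous in $b$, and is $3\kappa$-Lipschitz in $p$.

For rational $\tau\in(0,\tau_m]$ and rational $\rho\in[0,\bar\rho)$, let

$$Z=\{b:\ \|b\|\le m,\ \ s_b-\eta\text{ is }\rho\text{-Lipschitz on }\mathbb B_\tau(0)\}.$$

These countably many closed sets cover the exceptional set. It suffices to prove that $Z$ has no interior point and, in finite dimensions, no Lebesgue density point.

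Let $b_0\in Z$. Then $\eta$ is Lipschitz on $\mathbb B_\tau(0)$. Choose $\varepsilon>0$ with $\rho+2\varepsilon<\bar\rho$, and then $y_0\in D$, as close to $0$ as required below, with

$$\nu(\sigma;y_0)>\rho+2\varepsilon. \tag{10}$$

By the contraction principle, the equation $w+c(w,\sigma(y_0))b_0=y_0$ has a solution $w_0$ with $\|w_0\|=O(\|y_0\|)$. We have $c(w_0,\sigma(y_0))\ne0$, since otherwise $w_0=y_0$, contrary to $y_0\in D$. Hence

$$b(y,w)=\frac{y-w}{c(w,\sigma(y))}$$

is continuous near $(y_0,w_0)$, where its value is $b_0$.

Let $(y,w)$ be near $(y_0,w_0)$, and suppose $b=b(y,w)\in Z$. Since $y=w+e_b(w,\sigma(y))$, equation (3) gives $s_b(w)=\sigma(y)$. It also gives $s_b(w+u)=\sigma(y+u+\xi)$, where

$$\xi=e_b(w+u,s_b(w+u))-e_b(w,s_b(w)).$$

If $y_0$ was taken close enough to $0$, then $\|\xi\|\le\varepsilon\|u\|/\kappa$ for all $u$ in a fixed neighborhood of $0$. Thus $\|\Delta_us_b(w)-\Delta_u\sigma(y)\|\le\varepsilon\|u\|$. By the definition of $Z$,

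$$\|\Delta_u\sigma(y)-\Delta_u\eta(w)\|\le(\rho+\varepsilon)\|u\|\quad\text{whenever }b(y,w)\in Z. \tag{11}$$

If $b_0$ is an interior point of $Z$, then (11) holds for all $(y,w,u)$ near $(y_0,w_0,0)$. Lemma 2.2 now contradicts (10).

Suppose next that the spaces are finite-dimensional and $b_0$ is a density point of $Z$. The derivative of $b(y,\cdot)$ at $w$ is

$$u\mapsto-\frac{u+\big(D_pc(w,\sigma(y))u\big)\,b(y,w)}{c(w,\sigma(y))}.$$

It is continuous in $(y,w)$, and it is invertible at $(y_0,w_0)$ because $D_pc$ is small. So, for $y$ near $y_0$, the maps $b(y,\cdot)$ are $C^1$ diffeomorphisms on a common neighborhood of $w_0$. In particular, $w_0$ is a density point of $\{w:b(y_0,w)\in Z\}$.

Let $\Lambda$ be the sum of Lipschitz constants for $\sigma$ and $\eta$. For a small ball $B$ centered at $w_0$, put $N_y=\{w\in B:b(y,w)\notin Z\}$. We can choose $B$ so that $|N_{y_0}|<\varepsilon|B|/\Lambda$. The change of variables formula and dominated convergence show that $|N_y|$ is continuous at $y_0$. Hence the same inequality holds for all $y$ near $y_0$.

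Let $L$ be the mean of $D\eta$ over $B$. By Rademacher's theorem and dominated convergence, the mean of $\Delta_u\eta$ over $B$ is $Lu+o(\|u\|)$. Average over $w\in B$, using (11) off $N_y$ and the bound $\Lambda\|u\|$ on $N_y$. This gives $\operatorname{clm}(\sigma-L;y)\le\rho+2\varepsilon$ for all $y$ near $y_0$, again contradicting (10). $\square$

## 5 Variational inequalities

We now take $Y=X^*$ and let $F=N_C$ be the normal cone mapping of a closed convex set $C$. The model is affine:

$$h(x)=-\bar v+A(x-\bar x),\qquad \bar v\in N_C(\bar x),\quad A\in\mathcal L(X,X^*).$$

We write $\operatorname{ri}C$ for the interior of $C$ relative to its closed affine hull, and $\dim C$ for the dimension of that hull.

If $\bar v=0$ and $\bar x\in\operatorname{ri}C$, the graph of $h+N_C$ is locally an affine subspace, so $\sigma$ is affine near $0$. For $\dim X\ge2$, the next theorem covers all remaining cases.

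**Theorem 5.1** (limits of strict approximation for variational inequalities).

*(a) Suppose that $\bar v\ne0$ or that $C$ contains a line. Then $\theta(\sigma)=\omega(\sigma;0)$. There is a functional $\ell$ in (9), depending on $p$ alone, such that for every $\gamma$ and every $\eta:Y\to X$,*

$$\operatorname{lip}(s_b-\eta;0)\ge\nu(\sigma;0)\qquad\text{for generic }b.$$

*If $X$ is reflexive, then moreover*

$$\inf_{\eta:Y\to X}\ \sup_{e\ \mathrm{admissible}}\operatorname{lip}(s-\eta;0)\ =\ \inf_{\eta\ \mathrm{affine}}\ \sup_{e\ \mathrm{admissible}}\operatorname{lip}(s-\eta;0)\ =\ \nu(\sigma;0). \tag{12}$$

*(b) Suppose that $\bar v=0$, $\bar x\notin\operatorname{ri}C$ and $\dim X\ge2$. Then $A\neq0$ and $\theta(\sigma)\ge1/\|A\|$. There is a functional $\ell$ such that for every $\gamma$ and every $\eta:Y\to X$,*

$$\operatorname{lip}(s_b-\eta;0)\ge\frac1{2\|A\|}\qquad\text{for generic }b.$$

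*If $\dim C\ge2$, then also $\theta^*(\sigma)\ge1/\|A\|$, and $\ell$ can be chosen to depend on $x$ alone.*

In finite dimensions, (a) says that the best possible worst error is the Chebyshev radius of $\partial\sigma(0)$. It is attained by an affine function whose linear part is a Chebyshev center. The worst error of the approximation in Theorem 1.1 is the diameter of the same set.

The bounds in (7) and Theorem 4.1 involve only points other than $0$. The proof therefore rests on two lemmas that locate nonsmoothness of $\sigma$ away from the origin.

**Lemma 5.2** *Under the hypothesis of Theorem 5.1(a), there are $d\in Y\setminus\{0\}$ and $M\ge0$ such that, for all small $t>0$,*

$$\omega(\sigma;0)\le\omega(\sigma;td)+Mt,\qquad \nu(\sigma;0)\le\nu(\sigma;td)+Mt.$$

*Proof* If $C$ contains a line with direction $z\ne0$, then $C+\mathbb Rz=C$, and $N_C(x+tz)=N_C(x)$ for all $x$ and $t$. Consequently $\sigma(y+tAz)=\sigma(y)+tz$ for small $y$ and $t$. This forces $Az\ne0$, and we take $d=Az$ and $M=0$.

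Suppose instead that $\bar v\ne0$. The function $v(y)=y-h(\sigma(y))$ is Lipschitz near $0$, with constant $\Lambda$ say. It satisfies $v(0)=\bar v$ and $v(y)\in N_C(\sigma(y))$. Put

$$T_t(y)=y+tv(y)=h(\sigma(y))+(1+t)v(y).$$

Since $N_C(\sigma(y))$ is a cone, $\sigma(T_t(y))=\sigma(y)$ for small $y$ and $t>0$. Also $T_t(y+u)=T_t(y)+u+t\Delta_uv(y)$. Therefore

$$\|\Delta_u\sigma(y)-\Delta_u\sigma(T_t(y))\|\le\kappa\Lambda t\|u\|.$$

As $y\to0$ we have $T_t(y)\to t\bar v$. Both inequalities follow with $d=\bar v$ and $M=2\kappa\Lambda$. $\square$

For the second lemma we recall the Bishop–Phelps theorem [2]. In a real Banach space, the points at which a closed convex set is supported by a nonzero continuous linear functional are dense in its boundary.

**Lemma 5.3** *Under the hypothesis of Theorem 5.1(b), $A\ne0$ and there are $y_k\to0$ with $y_k\ne0$ and $\omega(\sigma;y_k)\ge1/\|A\|$. If $\dim C\ge2$, one can arrange that $\sigma(y_k)\ne\bar x$.*

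*Proof* The set $C$ is not a singleton, and $\sigma(h(x))=x$ for $x\in C$ near $\bar x$. Hence $A\neq0$.

Let $x\in C$ be close to $\bar x$, and let $v\in X^*$ be small and vanish on $C-C$. Put $y=h(x)+v$ and $K=\operatorname{cl}\mathbb R_+(C-x)$. We claim that

$$\lambda:=\|A\|\,\omega(\sigma;y)<1\quad\Longrightarrow\quad K\text{ is a subspace}. \tag{13}$$

For $d\in C-x$ and small $t>0$, let $u=tAd$. Since $v$ is normal to $C$ at every point of $C$, we have $\sigma(y)=x$ and $\sigma(y+u)=x+td$. Thus

$$\Delta_u\sigma(y)-\Delta_u\sigma(y-u)=td+\sigma(y-u)-x.$$

Now $(\sigma(y-u)-x)/t\in K$. Dividing by $t$ and letting $t\downarrow0$ gives $\operatorname{dist}(-d,K)\le\lambda\|d\|$. By homogeneity and continuity, this holds for all $d\in K$.

Fix $\lambda'\in(\lambda,1)$ and $d_0\in K$. Recursively choose $z_j\in K$ so that $d_{j+1}=d_j+z_j$ satisfies $\|d_{j+1}\|\le\lambda'\|d_j\|$; each $d_j$ lies in $K$. Then $d_j\to0$, so $-d_0=\lim_j(z_0+\dots+z_j)\in K$. This proves (13).

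Let $E$ be the closed affine hull of $C$, and suppose $\dim E\ge2$. Every open ball in $E$ about $\bar x$, with $\bar x$ removed, is connected and meets both $C$ and $E\setminus C$. It therefore meets the boundary of $C$ in $E$. By the Bishop–Phelps theorem in $E$, there are support points $x_k\to\bar x$ with $x_k\ne\bar x$.

The supporting functional at $x_k$ is nonpositive on the corresponding cone $K$. It is not identically zero there, because $C$ affinely generates a dense subset of $E$. So $K$ is not a subspace, and (13) applies to $y_k=h(x_k)$. Here $\sigma(y_k)=x_k\ne\bar x$, so $y_k\neq0$.

If $\dim E=1$, then $\bar x$ is an endpoint of $C$, and the cone $K$ at $\bar x$ is a ray. Because $\dim X\ge2$, some $v\ne0$ vanishes on $C-C$. Apply (13) with $x=\bar x$ and $y_k=v/k$ for large $k$. $\square$

*Proof of Theorem 5.1* (a) Lemma 5.2 and (7) give $\theta(\sigma)=\omega(\sigma;0)$. Choose $\ell$, depending on $p$ alone, with $\ell(d,0)\ne0$. Then $td\in D$ for small $t>0$, so Lemma 5.2 gives $\bar\rho\ge\nu(\sigma;0)$ in Theorem 4.1. This proves the generic bound. It also shows that both infima in (12) are at least $\nu(\sigma;0)$.

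For the reverse inequality, let $L\in\mathcal L(Y,X)$ and let $e$ be admissible. By (5),

$$s-L=(\sigma-L)\circ(I+\varphi)+L\varphi,\qquad \operatorname{lip}(\varphi;0)=0.$$

Hence

$$\operatorname{lip}(s-L;0)\le\operatorname{lip}(\sigma-L;0). \tag{14}$$

For reflexive $X$, the infimum of the right side over $L$ is $\nu(\sigma;0)$.

(b) The bounds on $\theta$ and $\theta^*$ follow from Lemma 5.3 and (7). By Baire's theorem, some element of $Y^*$ is nonzero at every $y_k$. If $\dim C\ge2$, some element of $X^*$ is likewise nonzero at every $\sigma(y_k)-\bar x$. With either choice of $\ell$, all the $y_k$ lie in $D$. Then (6) gives $\bar\rho\ge1/(2\|A\|)$, and Theorem 4.1 applies. $\square$

When $\bar v\ne0$, the proof of (a) used only that $h$ is Lipschitz continuous around $\bar x$ and that the values of $F$ are cones. Part (a) therefore holds for all such models with $h(\bar x)\ne0$, including those with normal cones to nonconvex sets.

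**Corollary 5.4** (no improvement beyond strict differentiability). *In the setting of this section, with $\dim X\ge2$, the following are equivalent:*

1. *$\sigma$ is strictly differentiable at $0$.*
2. *$\sigma$ is a strict first-order approximation of $s$ for every admissible $e$.*
3. *Some single function is a strict first-order approximation of $s$ for every perturbation $e(p,x)=\ell(p,x-\bar x)^2\,b$.*

*Proof* Corollary 2.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Assume 3. Then the hypothesis of Theorem 5.1(b) cannot hold. Under that of Theorem 5.1(a), we get $\nu(\sigma;0)=0$, and Lemma 2.2 gives 1. In the remaining case $\sigma$ is affine. $\square$

The restriction on dimension is needed. For $C=\mathbb R_+$, $\bar x=0$ and $h(x)=x$, we have $\sigma(p)=p^+$ and $\theta(\sigma)=0$.

Strict semidifferentiability fares no better in dimension at least two. Suppose that $\sigma$ has semiderivative $H$ at $0$ but is not strictly differentiable there. Every $s_b$ has semiderivative $H$ by Theorem 1.1. Taking $\eta=\bar x+H$ in Theorem 5.1 shows that, for the functional $\ell$ given there, a generic $s_b$ is not strictly semidifferentiable.

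We do not determine the exact minimax error for every model in case (b). Its constants cannot be improved, however, because they are exact for all metric projections.

**Corollary 5.5** (projections). *Let $X$ be a Hilbert space of dimension at least two, let $\bar x\in C\setminus\operatorname{ri}C$, and let $h(x)=x-\bar x$. Thus $\sigma(p)=\Pi_C(\bar x+p)$, where $\Pi_C$ is the metric projection. Then the worst error of $\sigma$ is exactly $1$. The smallest worst error among all functions is exactly $1/2$, and it is attained by $\eta(p)=\bar x+p/2$.*

*Proof* The reflection $2\Pi_C-I$ is nonexpansive, so $\operatorname{lip}(\sigma-I/2;0)\le1/2$. The upper bounds follow from (14), (6) and (7). The lower bounds are Theorem 5.1(b) with $A=I$. $\square$

We finish with polyhedral sets, where the inverse function version has exactly one additional exceptional case. Let $K=T_C(\bar x)\cap\bar v^\perp$ be the critical cone.

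**Corollary 5.6** (polyhedral sets). *Let $X=\mathbb R^n$ with $n\ge2$, and let $C$ be polyhedral.*

*(a) If $K$ is a subspace, then $\theta(\sigma)=0$. Otherwise $\theta(\sigma)\ge1/\|A\|$.*

*(b) If $K$ is a subspace or a ray, then $\theta^*(\sigma)=0$. Otherwise $\theta^*(\sigma)\ge1/\|A\|$.*

*Proof* By the reduction lemma [7, Lemma 2E.4], the sets $\operatorname{gph}N_C-(\bar x,\bar v)$ and $\operatorname{gph}N_K$ agree near the origin. Hence $\sigma-\bar x$ is the localization of $(A+N_K)^{-1}$ at $0$ for $0$. It is linear if $K$ is a subspace. Otherwise $0\notin\operatorname{ri}K$, and Theorem 5.1(b) applied to $K$ gives both lower bounds, the second one when $\dim K\ge2$.

It remains to consider a ray $K=\mathbb R_+d$. Solvability for all small $y$ forces $\langle Ad,d\rangle>0$, and

$$\sigma(y)=\bar x+\frac{\langle y,d\rangle^+}{\langle Ad,d\rangle}\,d.$$

If $\sigma(y)\neq\bar x$, this function is affine on a ball about $y$ whose radius is a fixed multiple of $\|\sigma(y)-\bar x\|$. Therefore $\theta^*(\sigma)=0$. $\square$

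For the strongly regular Karush–Kuhn–Tucker system of a nonlinear program with inequality constraints, the primal variables supply a line in $C$, so (12) applies. The cone $K$ is a subspace exactly under strict complementarity. If just one constraint violates strict complementarity, then $\sigma$ has two affine pieces, with matrices $M_0$ and $M_1$. Its worst error is $\|M_1-M_0\|$. The affine function with matrix $(M_0+M_1)/2$ has half that worst error, and no function does better.
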